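# Liapunov Functions versus Strong Convergence: the Worst Case for Models with $S$ States

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

This paper determines how much can be lost when successive approximations are analysed with Liapunov functions instead of time-weighted total returns. For a fixed order $N\ge2$ and models with $S$ states, the worst loss is a factor asymptotic to $(N-1)S/\log S$ as $S\to\infty$. For stopping problems the order of growth is the same, and the sharp constant involves the dilogarithm.

We use the model of van Hee, Hordijk and van der Wal [5], with countable state space $E$, arbitrary action space, reward function $r$ and transition probabilities $p(j|i,a)$. These may sum to less than one. The missing probability ends the process, after which all functions of the state are zero. The state and action at time $n$ are $X_n$ and $Y_n$, and $\mathcal P$ is the set of transition matrices obtained by choosing one action in each state. Let $v$ be the value function, $U$ the Bellman operator, $v_n:=U^n0$, and $\tilde Uf:=\sup_{P\in\mathcal P}Pf$.

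Throughout, $N=k+1\ge2$ and $c_k(n):=\binom{n+k}{k}$. For a nondecreasing sequence $a$ of numbers $a_n\ge1$, and with suprema taken over strategies $\pi$, define

$$z_a:=\sup_\pi\mathbb E_\pi\sum_{n\ge0}a_n|r(X_n,Y_n)|.\tag{1.1}$$

We write $z$ for this function if $a_n\equiv1$, and $m_N$ if $a_n=c_k(n)$. Further,

$$y_1:=z,\qquad y_{j+1}:=\sup_\pi\mathbb E_\pi\sum_{n\ge0}y_j(X_n).\tag{1.2}$$

Finiteness of $z_a$ with $a_n\to\infty$ is a *strong convergence* condition, and it gives $|v-v_n|\le z_a/a_n$. It can be verified by means of *Liapunov functions* (see [5], [7], [11]). These are finite nonnegative solutions of the time-independent inequalities

$$\ell_1(i)\ge|r(i,a)|+\sum_jp(j|i,a)\ell_1(j),\qquad \ell_{j+1}\ge\ell_j+\tilde U\ell_{j+1}.$$

If finite, $y_N$ is the smallest Liapunov function of order $N$. Theorem 3.1 of [5] states that

$$m_N\le y_N,\tag{1.3}$$

so that $|v-v_n|\le\ell_N/c_k(n)$. With a single action (1.3) is an equality. On the other hand, counterexample 3.2 of [5] has infinitely many states, $m_2$ finite and $y_2$ infinite. The converse offered there, theorem 3.3, requires faster growing weights. Kura, Urabe and Hasuo [8] use related systems of inequalities to bound moments of running times, and they too give an example in which control makes the bound inexact. We know of no earlier converse of (1.3) in terms of the number of states.

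Let $K_N(S)$ be the least constant such that

$$y_N\le K_N(S)\,m_N$$

in every model with at most $S$ states and finite $m_N$. Define $K_N^{\rm stop}(S)$ in the same way for *stopping problems*. These have two actions: continuing, with reward zero, and stopping, with a nonnegative reward. We prove that for fixed $N=k+1$ and $S\to\infty$,

$$K_N(S)\sim k\,\frac S{\log S},\qquad K_N^{\rm stop}(S)\sim\gamma_k\,\frac S{\log S},\tag{1.4}$$

where

$$\gamma_k:=\Big(1-\frac1k\Big)^{k-1}\max_{0<\theta\le1}\frac{\theta^k}{\mathrm{Li}_2(\theta)^{k-1}},\qquad \mathrm{Li}_2(\theta):=\sum_{n\ge1}\frac{\theta^n}{n^2}.\tag{1.5}$$

Thus $\gamma_1=1$ and $\gamma_2\approx0.313$.

The logarithm can be understood as follows. In the counterexample of [5] the state tells the time exactly. A model with $S$ states can cover many time scales only by using random holding times. Among $S$ geometric holding times, one is likely to be about $\log S$ times its mean, and a time-dependent strategy can profit from this. A different limitation of finite chains as clocks was proved by Aldous and Shepp [1].

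Section 2 contains estimates that do not depend on the number of states. Section 3 gives the upper bound for $K_N(S)$, and section 4 a matching example with two actions. In section 5 we prove an inequality for sums of exponential variables. It is used in section 6 to treat stopping problems.

Some notation remains. A function $f\ge0$ is *excessive* for $P$ if $Pf\le f$. We put $L:=\log S$ and $\|Z\|_k:=(\mathbb E|Z|^k)^{1/k}$. The variables $\eta_1,\eta_2,\dots$ are independent and exponential with mean 1.

## 2. Liapunov Functions and Weighted Returns

In this section $E$ may be infinite.

**Lemma 2.1.** For $j\ge1$ we have $y_{j+1}\le\sum_{n\ge0}c_{j-1}(n)\tilde U^nz$.

**Proof.** By (1.2), $y_{j+1}\le\sum_n\tilde U^ny_j$. The operator $\tilde U$ is monotone, positively homogeneous and countably subadditive. Now use induction and $\sum_{u\le n}c_{j-1}(u)=c_j(n)$. $\square$

This already settles which weights can be used in theorem 3.3 of [5].

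**Theorem 2.2.** Let $C:=\sum_nc_{k-1}(n)/a_n$. If $C<\infty$, then $y_N\le Cz_a$. Whether or not $C$ is finite, there is a model with $z_a\le1$ in which $y_N=C$ in some state.

**Proof.** The first statement follows from lemma 2.1 and $\tilde U^nz\le z_a/a_n$ ([5], theorem 2.1 and lemma 2.2). For the second we change the rewards in counterexample 3.2 of [5]. In state $n\ge0$ one may move to $n+1$, or stop with reward $1/a_n$. Then $z(n)=1/a_n$, $z_a\le1$ and $y_N(0)=C$. $\square$

For $a_n$ of order $n^k(\log n)^\alpha$ the exact condition is therefore $\alpha>1$, whereas [5] requires $\alpha>k$. For the weights of $m_N$ we have $C=\infty$. To deal with these weights, assume that $m_N$ is finite and put

$$W_t:=\sup_\pi\mathbb E_\pi\sum_{n\ge0}c_k(t+n)|r(X_n,Y_n)|,\qquad t=0,1,\dots$$

Then $W_t\le c_k(t)m_N<\infty$, and

$$W_0=m_N,\qquad W_t\ge\tilde UW_{t+1},\qquad W_t\ge c_k(t)z.\tag{2.1}$$

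**Lemma 2.3.** For all $t$ we have $(t+1)y_k\le kW_t$.

**Proof.** For $k=1$ this is part of (2.1). Let $k\ge2$. From $1/c_k(n)=k\int_0^1x^n(1-x)^{k-1}dx$ and $\sum_nc_{k-2}(n)x^n=(1-x)^{1-k}$ we obtain

$$\sum_{n\ge0}\frac{c_{k-2}(n)}{c_k(t+n)}=\frac k{t+1}.\tag{2.2}$$

By (2.1), $\tilde U^nz\le W_t/c_k(t+n)$. Substitute this in lemma 2.1. $\square$

## 3. Finite State Spaces; an Upper Bound

Define

$$\kappa(S):=\sum_{l=1}^S\frac1l+\inf_{x>1}\frac{S+x-1}{\log x}.$$

The choice $x=S/L$ shows that $\kappa(S)\le(1+o(1))S/L$. We begin with a single Markov chain.

**Lemma 3.1.** Let $P$ be a substochastic matrix on at most $S$ states with $G:=\sum_nP^n$ finite, and let $f$ be excessive. Then

$$Gf(i)\le\kappa(S)\sup_\tau\mathbb E_i[(\tau+1)f(X_\tau)],$$

where $\tau$ ranges over the stopping times.

**Proof.** Put $V_t(i):=\sup_\tau\mathbb E_i[(t+\tau)f(X_\tau)]$ and $D_t:=V_{t+1}-V_t$. These functions are finite, and

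$$V_t=\max(tf,PV_{t+1}).$$

Since $V_t$ is convex in $t$ and $f$ is excessive, $0\le D_t\le D_{t+1}\le f$. Moreover $V_0=PV_1$. Hence $V_1$ is excessive and

$$GD_0=V_1.\tag{3.1}$$

We claim that $D_t\ge PD_{t+1}$. In a state where $V_t=PV_{t+1}$ this follows from $V_{t+1}\ge PV_{t+2}$. In a state where $V_t=tf$ we have $D_t\ge f\ge Pf\ge PD_{t+1}$. In particular, every $D_t$ is excessive.

Let $h(i,j)$ be the probability of visiting $j$ from $i$, time 0 included, and let $\rho_j$ be the probability of returning to $j$. Then $G(i,j)=h(i,j)G_j$, where $G_j:=1/(1-\rho_j)$. Every excessive function $g$ satisfies $g(i)\ge h(i,j)g(j)$. Consequently

$$D_t(j)\ge PD_{t+1}(j)\ge\rho_jD_{t+1}(j).$$

Fix $x>1$. If $\rho_j>0$, take $n:=\lfloor\log x/\log(1/\rho_j)\rfloor$. Then

$$(n+1)f(j)\le V_{n+1}(j)\le V_1(j)+D_0(j)\sum_{t=1}^n\rho_j^{-t}\le V_1(j)+(x-1)G_jD_0(j).$$

As $\log(1/\rho_j)\le(1-\rho_j)/\rho_j$, we have $n+1\ge(G_j-1)\log x$. Therefore

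$$(G_j-1)f(j)\log x\le V_1(j)+(x-1)G_jD_0(j),$$

and this is trivially true if $\rho_j=0$. Multiply by $h(i,j)$ and sum over $j$. With (3.1) this gives

$$Gf(i)-\sum_jh(i,j)f(j)\le\frac{S+x-1}{\log x}\,V_1(i).$$

Finally, let $\tau_l$ be the first time at which $l$ different states have been visited. Since $\tau_l+1\ge l$,

$$\sum_jh(i,j)f(j)=\sum_{l=1}^S\mathbb E_i[f(X_{\tau_l});\tau_l<\infty]\le\sum_{l=1}^S\frac{V_1(i)}l.\qquad\square$$

**Theorem 3.2.** For all $S$ and all $N\ge2$ we have $K_N(S)\le(N-1)\kappa(S)$.

**Proof.** Fix $P\in\mathcal P$ and $0<\beta<1$, and consider the chain with matrix $\beta P$. The function $y_k$ is excessive, and it is finite by lemma 2.3. By (2.1), $W_n(X_n)$ is a nonnegative supermartingale. Hence lemma 2.3 gives $\mathbb E[(\tau+1)y_k(X_\tau)]\le km_N$ for every $\tau$. By lemma 3.1,

$$\sum_n\beta^nP^ny_k\le k\kappa(S)m_N.$$

In a discounted problem with bounded rewards, the value is the supremum over the stationary strategies [2]. So the same bound holds for $\mathbb E_\pi\sum_n\beta^ny_k(X_n)$, for every $\pi$. Let $\beta\uparrow1$. $\square$

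## 4. A Model with Two Clocks; an Example which Attains the Bound

The example uses a long line of states to attain the factor $S/L$ of lemma 3.1, and short side lines to attain the factor $k$ of lemma 2.3.

We need two simple estimates. If $\xi$ is geometric on $\{1,2,\dots\}$ with mean $g$, then

$$\mathbb Ee^{x\xi}=\frac1{1-g(1-e^{-x})}\le\frac1{1-gx},\qquad0\le x<1/g.\tag{4.1}$$

If $Z\ge0$ and $\theta>0$, Markov's inequality shows that $\theta Z$ is stochastically smaller than $\log\mathbb Ee^{\theta Z}+\eta_1$. Hence

$$\|Z\|_k\le\theta^{-1}\big(\log\mathbb Ee^{\theta Z}+k\big).\tag{4.2}$$

**Theorem 4.1.** For fixed $N\ge2$ we have $K_N(S)\sim(N-1)S/\log S$ as $S\to\infty$. The lower bound holds already for models with two actions in which the process ends under every strategy.

**Proof.** By theorem 3.2 only the lower bound is needed. Fix an integer $\nu\ge2k$ and put

$$q:=\nu^2,\qquad B:=\lfloor S/(\nu^4+\nu^3)\rfloor.$$

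Take $S$ so large that $\log B\ge q$. There are $B$ blocks. Block $b$ consists of

- $\nu^4$ *main states*, each with mean holding time $2^b$;
- $\nu^3$ *side states* $(b,l)$, $0\le l<\nu^3$, each with mean holding time $d_b:=2^b(\log B)/q$.

All main states form one line, in the order of the blocks, starting in a state $i_0$. The side states of each block form a separate line.

Action 1 has reward zero. In a state with mean holding time $g$ it moves one place along the line with probability $1/g$, and otherwise stays. Moving on from the last state of a line ends the process.

Action 2 leads from a main state of block $b$ to $(b,0)$, with reward zero. In $(b,l)$ it ends the process with reward $1/(d_b^k\,c_k(q+l))$.

*A lower bound for $y_N(i_0)$.* Under action 1, the expected number of visits to each remaining state of a side line is $d_b$. For $k\ge2$, applying (1.2) $k-1$ times gives

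$$y_k(b,0)\ge\frac1{d_b}\sum_{l<\nu^3}\frac{c_{k-2}(l)}{c_k(q+l)}\ge\frac1{d_b}\Big(\frac k{q+1}-\frac{k^2}{\nu^3}\Big).$$

Here we used (2.2) and $c_{k-2}(l)/c_k(l)=k(k-1)/((l+k-1)(l+k))$. For $k=1$ the resulting bound is immediate.

In the main states of block $b$ we have $y_k\ge y_k(b,0)$. Running through the whole main line therefore yields

$$y_N(i_0)\ge\frac{\nu^4B}{\log B}\Big(\frac{kq}{q+1}-\frac{k^2}\nu\Big).\tag{4.3}$$

*An upper bound for $m_N(i_0)$.* Draw all holding times in advance, without revealing them to the controller. Let $\Theta_b$ be the sum of the main holding times in blocks $1,\dots,b$. Let $T_{b,l}$ be the sum of the holding times of $(b,0),\dots,(b,l)$. Put

$$Z:=\max\big(\log B,\ \max_b2^{-b}\Theta_b\big),\qquad\Delta_b:=\frac1q\max_{l<\nu^3}\big(T_{b,l}/d_b-l\big)^+.$$

At most one nonzero reward is collected. If this happens in $(b,l)$ at time $t$, then $t\le\Theta_b+T_{b,l}$, and the weighted reward is

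$$\prod_{j=1}^k\frac{t+j}{d_b(q+l+j)}\le\max\Big(1,\frac t{d_b(q+l)}\Big)^k\le\Big(\frac Z{\log B}+\Delta_b\Big)^k.$$

The last step uses $(\Theta_b/d_b+l)/(q+l)\le\max(1,\Theta_b/(qd_b))$.

By (4.1), for $0<\theta<1$,

$$\mathbb Ee^{\theta Z}\le B+B\prod_{j\ge0}(1-\theta2^{-j})^{-\nu^4}.$$

The product is finite and does not depend on $B$. So (4.2), with $\theta$ arbitrarily close to 1, gives $\|Z\|_k/\log B\to1$ as $S\to\infty$.

The side holding times divided by $d_b$ are independent, have mean 1, and have uniformly bounded moments by (4.1). The inequalities of Doob and Marcinkiewicz–Zygmund, with exponent $2k$, give

$$\|\Delta_b\|_k\le C_k\nu^{3/2}/q=C_k\nu^{-1/2},$$

where $C_k$ depends only on $k$. The block in which a strategy leaves the main line is independent of the side holding times. Minkowski's inequality thus gives

$$\limsup_{S\to\infty}m_N(i_0)\le(1+C_k\nu^{-1/2})^k.$$

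Together with (4.3),

$$\liminf_{S\to\infty}\frac{K_N(S)\log S}S\ge\frac\nu{\nu+1}\Big(\frac{kq}{q+1}-\frac{k^2}\nu\Big)(1+C_k\nu^{-1/2})^{-k}.$$

The right-hand side tends to $k$ as $\nu\to\infty$. $\square$

The same factor governs error bounds based on the residual $Us-s$, however they are derived.

**Corollary 4.2.** Consider a model with at most $S$ states and finite $m_2$. If $|s|$ is bounded by a multiple of $z$ and $|Us-s|\le\varepsilon z$, then

$$|v-s|\le\varepsilon\,\kappa(S)\,m_2.$$

For any fixed $\delta>0$ and all large $S$, the factor $\kappa(S)$ cannot be replaced by $(1-\delta)S/\log S$.

**Proof.** We have $|v-s|\le\varepsilon z+\tilde U|v-s|$ and $y_2=z+\tilde Uy_2$. Induction gives $|v-s|\le\varepsilon y_2+\tilde U^n|v-s|$. The last term tends to zero, because $\tilde U^nz\le m_2/(n+1)$. This recovers the bound (4.2) of [5], and theorem 3.2 applies.

Conversely, take the example above with $k=1$ and change the sign of the rewards. Then $v=0$, while $z>0$, $y_2$ and $m_2$ are unchanged. The function $s:=\varepsilon y_2$ satisfies $Us=\tilde Us=s-\varepsilon z$ and $|v-s|=\varepsilon y_2$. $\square$

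## 5. Sums of Exponential Variables

The next lemma is the source of the constant $\gamma_k$. Its first step is a form of the known near-sharpness of Chernoff's bound for log-concave laws (cf. [3]). The rest resembles Pólya's proof of Carleman's inequality [4]. Put

$$\phi(x):=-\log(1-x),\qquad\psi(H):=H-1-\log H,$$

and let $\psi^{-1}$ be the inverse of $\psi$ on $[1,\infty)$.

**Lemma 5.1.** Let $k\ge2$, $g_1,\dots,g_R\ge0$ and $s_l:=g_1+\dots+g_l$. Suppose that $\Lambda>1$, $q_l>0$ and

$$\mathbb P(g_1\eta_1+\dots+g_l\eta_l\ge q_l)\le e^{-\Lambda},\qquad l=1,\dots,R.$$

Then $s_l\le q_l$ for all $l$, and

$$\sum_{l=1}^R\frac{s_l^k-s_{l-1}^k}{q_l^k}\le\frac{\gamma_kR}{\psi(\Lambda)}.$$

**Proof.** Fix $l$ with $s_l>0$, and put $Z:=\sum_{i\le l}g_i\eta_i$. Choose $x\le q_l$ with $\mathbb P(Z\ge x)=e^{-\Lambda}$. The density of $Z$ is log-concave, and so is its tail. Hence for some $h>0$,

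$$\mathbb P(Z\ge y)\le e^{-\Lambda-h(y-x)}\quad\text{for all }y.$$

So $hZ$ is stochastically smaller than $hx-\Lambda+\eta_1$. With $\beta:=(1-1/\Lambda)h$ it follows that

$$\sum_{i\le l}\phi(\beta g_i)=\log\mathbb Ee^{\beta Z}\le\beta q_l-\psi(\Lambda).\tag{5.1}$$

Since $\phi(x)\ge x$, this proves $s_l\le q_l$.

Define $\rho(t):=1/g_i$ for $s_{i-1}<t\le s_i$, so that $\int_0^{s_R}\rho\le R$. Let $s_{l-1}<s\le s_l$. The left-hand side of (5.1) is at least $\int_0^s\phi(\beta/\rho)\rho\,dt$. Also $\phi(x)\ge xH-\psi(H)$, the difference being $\psi(H(1-x))\ge0$. Therefore, for any function $H\ge1$ on $(0,s)$,

$$\int_0^s\psi(H(t))\rho(t)\,dt=\psi(\Lambda)\quad\text{implies}\quad q_l\ge\int_0^sH(t)\,dt.\tag{5.2}$$

We now choose $H$. Let $\theta$ attain the maximum in (1.5). As $\mathrm{Li}_2'(\theta)=\phi(\theta)/\theta$ tends to infinity at 1, we have $0<\theta<1$. Hence

$$k\,\mathrm{Li}_2(\theta)=(k-1)\phi(\theta),\qquad\gamma_k=\theta^k/\phi(\theta)^{k-1}.$$

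Put $H_*(x):=1/(1-\theta x)$ and $\omega(x):=\psi(H_*(x))$. Then

$$\int_0^1H_*\,dx=\frac{\phi(\theta)}\theta,\qquad\int_0^1\frac{\omega(x)}x\,dx=\phi(\theta)-\mathrm{Li}_2(\theta)=\frac{\phi(\theta)}k.\tag{5.3}$$

The function $u\mapsto\log(e^u-1-u)$ is increasing and concave for $u>0$, since its second derivative has the sign of $e^u(1-u)-1$. Its inverse is therefore convex and lies above its tangents. This means that

$$\psi^{-1}(\lambda\psi(H))\ge H\lambda^{\psi(H)/(H-1)},\qquad\lambda>0,\ H>1.$$

Apply this to $H=H_*(x)$, and use Jensen's inequality for the probability density proportional to $H_*$. Since $H_*/(H_*-1)=1/(\theta x)$, (5.3) shows that the mean exponent is $1/k$. Thus

$$\int_0^1\psi^{-1}(\lambda\omega(x))\,dx\ge\frac{\phi(\theta)}\theta\,\lambda^{1/k}.$$

In (5.2) take $H(t):=\psi^{-1}(\lambda\omega(t/s))$, with $\lambda:=\psi(\Lambda)/\int_0^s\omega(t/s)\rho(t)dt$. We find

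$$\frac{ks^{k-1}}{q_l^k}\le\frac{k\theta^k}{\phi(\theta)^k\psi(\Lambda)}\cdot\frac1s\int_0^s\omega(t/s)\rho(t)\,dt.$$

Integrate over $0<s\le s_R$ and interchange the integrals. By (5.3), $\int_t^\infty\omega(t/s)\,ds/s=\phi(\theta)/k$, and the lemma follows. $\square$

## 6. Stopping Problems

For stopping problems the comparison of $y_N$ with $m_N$ reduces to a prophet inequality in the sense of [6]. The prophet stops just before the chain ends, while the controller must use a stopping time.

**Theorem 6.1.** Fix an integer $k\ge1$. Consider a Markov chain on at most $S$ states whose lifetime $T$, the number of times spent in $E$, is almost surely finite from every state. Put

$$w(i):=\sup_\tau\mathbb E_i[(\tau+1)^k;\tau<T].$$

Then, uniformly in the chain and in $i$, as $S\to\infty$,

$$\mathbb E_iT^k\le(\gamma_k+o(1))\frac S{\log S}\,w(i).$$

**Proof.** For $k=1$ this is lemma 3.1 with $f\equiv1$. Let $k\ge2$. All error terms below depend only on $k$ and $S$. Let $K:=\max_j\mathbb E_jT^k/w(j)$, and start the chain in a state $i$ attaining this maximum.

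*Step 1: a change of measure.* The function $w\ge1$ is finite and excessive. Put $\mu:=w^{1/k}$, and let $Q$ be the law of the chain with transition probabilities $P(j,j')w(j')/w(j)$. Its lifetime is again finite. For every stopping time, $Q_j(\tau<T)=\mathbb E_j[w(X_\tau);\tau<T]/w(j)$. Hence for $x>1$,

$$Q_j\big(n+1\ge x\mu(X_n)\text{ for some }n<T\big)\le x^{-k},\tag{6.1}$$

$$Q_j\big(\mu(X_n)\le\mu(j)/x\text{ for some }n<T\big)\le x^{-k}.\tag{6.2}$$

Let $\tau$ be the first $n<T$ with $n+1>L\mu(X_n)$, and $\tau=\infty$ if there is none. By the strong Markov property,

$$\mathbb E[((T-\tau)^+)^k]\le K\,\mathbb E[w(X_\tau);\tau<T]\le KL^{-k}w(i).$$

Minkowski's inequality and the change of measure now give

$$(1-1/L)^kK\le\frac{\mathbb E(T\wedge\tau)^k}{w(i)}\le\mathbb E^Q\sum_{n<T}\alpha_n,\tag{6.3}$$

where

$$\alpha_n:=\frac{k(n+1)^{k-1}}{\mu(X_n)^k}\,\mathbf 1\{n+1\le L\mu(X_n)\}\le\frac{kL^k}{n+1}.$$

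From here on we work under $Q$. We may discard any part of $\sum\alpha_n$ with expectation $o(S/L)$.

*Step 2: segments.* We use the last-exit decomposition underlying loop erasure (cf. [9]). Put $j_1:=X_0$. Segment 1 runs up to and including the last visit to $j_1$. If the chain survives, call the next state $j_2$. Segment 2 runs from there up to the last visit to $j_2$, and so on. The states in $\Gamma:=(j_1,j_2,\dots)$ are distinct, so there are at most $S$ segments.

Segment $l$ is an arbitrary finite sequence of *loops*, that is, excursions from $j_l$ back to $j_l$ avoiding $j_1,\dots,j_{l-1}$. The probability of a path factorizes over its loops. So, given $\Gamma$, the segments are independent, and each consists of a geometric number (possibly zero) of independent, identically distributed loops.

For any $x$, the times with $x\le\mu(X_n)<2x$ contribute at most $k(2L)^k$ to $\sum\alpha_n$. In particular the whole sum is $O(SL^k)$.

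Apply (6.2) at the first visit to each state. It shows that $\mu(X_{n'})\le\mu(X_n)/S$ occurs for some $n<n'<T$ with probability at most $S^{1-k}\le1/S$. The contribution of this event can be discarded. Outside it, $\mu$ stays between $\mu(j_l)/S$ and $S\mu(j_l)$ on segment $l$, so each segment contributes $O(L^{k+1})$.

Put $R:=\lceil L^{k+3}\rceil$. We conclude that *any random set of segments of expected size $O(S/R)$ may be discarded*.

*Step 3: groups.* Divide the segments into consecutive groups of $R$, the last group possibly smaller. Put $b:=1+1/L$. A group starting at time $n_0$ is called *late* if it contains a time $n$ with $n-n_0+1\ge b\mu(X_n)$.

Let $\tau_0:=0$, and let $\tau_{j+1}$ be the first $n>\tau_j$ with $n<T$ and $n-\tau_j+1\ge b\mu(X_n)$. If $j$ groups are late, then $\tau_j<T$. By (6.1) this has probability at most $b^{-kj}$. So the expected number of late groups is at most $1/(b^k-1)\le L$.

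Discard the groups with $Q(\text{late}\mid\Gamma)>R^3/S$. The expected number of segments in them is at most $LS/R^2$.

Now condition on $\Gamma$, fix a remaining group, and number its segments $1,\dots,R'$. Let $\xi_l$ be the total length of the loops in segment $l$, and put $u_l:=\xi_1+\dots+\xi_l$. Let $\mu_l$ be the least $x$ such that, with probability at least $1/R$, one of the segments $l,\dots,R'$ visits a state with $\mu\le x$. Put $q_l:=b\mu_l$. Then $q_1\le q_2\le\cdots$, and

$$Q(u_l\ge q_l\mid\Gamma)\le R^4/S.\tag{6.4}$$

To see this, suppose that $u_l\ge q_l$. Consider the first visit to the initial state of segment $l$, within that segment, at which the loop length accumulated in the group is at least $q_l$. By the lack of memory of the geometric distribution, the rest of the group is a fresh copy of segments $l,\dots,R'$. With probability at least $1/R$ it visits a state with $\mu\le\mu_l$, and then the group is late. This proves (6.4).

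*Step 4: reduction to short loops.* Put $d:=\lceil\sqrt L\rceil$, and call a loop of segment $l$ *long* if its length is at least $q_l/d$. We discard four more parts of the sum.

(a) Segment $l$, if it visits a state with $\mu<\mu_l$. This has probability at most $1/R$.

(b) The whole group, if it contains a long loop. The number of long loops in segment $l$ is geometric, and $d$ of them imply $u_l\ge q_l$. By (6.4), segment $l$ has a long loop with probability at most $(R^4/S)^{1/d}$, which is at most $R^{-2}$ for large $S$. So the group is discarded with probability at most $1/R$.

(c) The first time of every segment. Over the whole path these contribute at most $kL^k\sum_{n\le S}1/n=O(L^{k+1})$.

(d) Of the other times in segment $l$, which satisfy $n+1=n_0+l+u$ with $u_{l-1}<u\le u_l$, those with $u\le L(n_0+R)$. For these $n_0+1\le n+1\le(L+1)R(n_0+1)$. They contribute $O(L^{k+1})$ per group, and there are at most $S/R+1$ groups.

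At the remaining times $k(n+1)^{k-1}\le(1+o(1))(u^k-(u-1)^k)$. Define $\tilde\xi_l$ and $\tilde u_l$ like $\xi_l$ and $u_l$, but omitting the long loops. Given $\Gamma$, the expected remaining contribution of the group is at most

$$(1+o(1))\sum_{l\le R'}\frac{\mathbb E(\tilde u_l^k-\tilde u_{l-1}^k)}{q_l^k}.\tag{6.5}$$

*Step 5: comparison with exponential variables.* Put $g_l:=\mathbb E\tilde\xi_l$ and $s_l:=g_1+\dots+g_l$. A geometric variable on $\{0,1,\dots\}$ is Poisson with an exponentially distributed mean. We may therefore suppose that, given $\eta_1,\eta_2,\dots$, the $\tilde\xi_l$ are independent and compound Poisson, with means $g_l\eta_l$ and jumps at most $q_l/d$.

Then $\tilde u_l$ has conditional mean $Z_l:=\sum_{j\le l}g_j\eta_j$ and conditional variance at most $Z_lq_l/d$. Put $q_l':=(1+2/\sqrt d)q_l$. If $Z_l\ge q_l'$ and $d\ge4$, Chebyshev's inequality shows that $\tilde u_l\ge q_l$ with conditional probability at least $1/2$. By (6.4),

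$$\mathbb P(Z_l\ge q_l')\le2R^4/S=:e^{-\Lambda},\qquad\Lambda\sim L.$$

So lemma 5.1 applies with $q_l'$ in place of $q_l$. In particular $s_l=O(q_l)$. Since $Z_l\ge g_l\eta_l$, also $g_l=O(q_l/L)$.

The $j$-th conditional cumulant of $\tilde\xi_l$ is at most $g_l\eta_l(q_l/d)^{j-1}$. It follows that $\mathbb E\tilde\xi_l^{\,j}=O(g_l(q_l/d)^{j-1})$ for $1\le j\le k$. Expanding the power and separating the terms with distinct indices gives $\mathbb E\tilde u_{l-1}^{\,j}\le s_{l-1}^j+O(q_l^j/d)$. By the binomial theorem and independence,

$$\mathbb E(\tilde u_l^k-\tilde u_{l-1}^k)\le kg_ls_{l-1}^{k-1}+O(g_lq_l^{k-1}/d)\le s_l^k-s_{l-1}^k+O\big(q_l^k/(Ld)\big).$$

Lemma 5.1 now bounds (6.5) by $(\gamma_k+o(1))R'/L$. The group sizes add up to at most $S$, so (6.3) gives $K\le(\gamma_k+o(1))S/L$. $\square$

The matching example is Morris's approximate counter [10], with its base chosen according to $S$ and $k$.

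**Theorem 6.2.** For fixed $N=k+1\ge2$ we have $K_N^{\rm stop}(S)\sim\gamma_kS/\log S$ as $S\to\infty$.

**Proof.** Let $P$ be the transition matrix for continuing. Never stopping is optimal in (1.2), so $y_N=\sum_nc_{k-1}(n)P^nz$. In particular $y_N=0$ wherever $z=0$.

On $\{z>0\}$ consider the chain with transition probabilities $P(i,j)z(j)/z(i)$ and lifetime $T$. For this chain the formula for $y_N$, and optional stopping in (2.1), give

$$y_N(i)=z(i)\,\mathbb E_ic_k(T-1),\qquad m_N(i)\ge z(i)\sup_\tau\mathbb E_i[c_k(\tau);\tau<T].$$

The second relation implies that $T$ is finite. Since $(n+1)^k\le k!\,c_k(n)\le(n+k)^k$,

$$\frac{y_N(i)}{m_N(i)}\le\frac{(\|T\|_k+k)^k}{w(i)}.$$

As $w\ge1$, theorem 6.1 gives the upper bound.

For the lower bound fix $c>0$ and $0<\theta<1$. Take states $1,\dots,S$ and put $g_j:=e^{cj/L}$. On continuing in $j$, move to $j+1$ with probability $1/g_j$, and otherwise stay. Moving on from $S$ ends the process. Stopping in $j$ yields $g_j^{-k}$. Then $z(j)=g_j^{-k}$, and

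$$y_N(1)=\sum_{j_1\le\dots\le j_k}\frac{g_{j_1}\cdots g_{j_k}}{g_{j_k}^k}\ge\sum_{j=1}^S\frac1{(k-1)!}\Big(\sum_{i\le j}\frac{g_i}{g_j}\Big)^{k-1}=(1+o(1))\frac{S(L/c)^{k-1}}{(k-1)!}.$$

Let $\Theta_j$ be the sum of the first $j$ holding times, and put $Z:=\max_j\Theta_j/g_j$. Then $m_N(1)\le\mathbb E(Z+k)^k/k!$. By (4.1),

$$\log\mathbb Ee^{\theta Z}\le L+\sum_{i\ge0}\phi(\theta e^{-ci/L})\le L+\phi(\theta)+\frac Lc\,\mathrm{Li}_2(\theta).$$

With (4.2) we obtain

$$\liminf_{S\to\infty}\frac{K_N^{\rm stop}(S)\log S}S\ge\frac{kc\,\theta^k}{(c+\mathrm{Li}_2(\theta))^k}.$$

For $k\ge2$, take the maximizing $\theta$ in (1.5) and $c=\mathrm{Li}_2(\theta)/(k-1)$. The right-hand side then equals $\gamma_k$. For $k=1$, let $c\to\infty$ and $\theta\uparrow1$. $\square$

**Remark.** The proof shows that the constant in theorem 6.1 is sharp as well. For $N=2$, stopping problems are asymptotically the worst models. For $N\ge3$ they are not, since $\mathrm{Li}_2(\theta)\ge\theta$ gives $\gamma_k\le1<k$.
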